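# The pointwise adjoint inclusion for nonsmooth control problems in nonseparable Banach state space

Claude

*Autonomous unpublished manuscript*

**Abstract** In Seierstad's nonsmooth maximum principle, the adjoint condition holds in each direction outside a null set that depends on the direction. We ask when it can be replaced by a differential inclusion valid outside a single null set. For continuous dynamics this can be done in every reflexive space, but not in a sufficiently large space $\ell_1(\Gamma)$. For dynamics measurable in time, the statement that it can be done in every Hilbert space is independent of ZFC. In $\ell_\infty$, in $L_\infty[0,1]$ and in the space of measures on $[0,1]$, the statement is independent of ZFC even for dynamics that are Lipschitz continuous in all variables.

## 1. Introduction

Seierstad (2000) extends the maximum principle of Clarke (1983) to Lipschitz differential equations in an arbitrary Banach space. His adjoint condition is a family of scalar inequalities, one for each direction, each with its own exceptional set. In a separable space these inequalities amount to a differential inclusion. In a reflexive space he obtains an inclusion whose right-hand side has been averaged over time (his Remark 2). This paper asks whether the differential inclusion itself is a necessary condition when the space is not separable.

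For continuous dynamics in a reflexive space, the averaging is superfluous (Theorem 1). If continuity is dropped, the usual axioms of set theory do not decide the question, even in Hilbert space (Theorem 2). If reflexivity is dropped, the answer is negative (Theorem 3). In $\ell_\infty$, $L_\infty[0,1]$ and the space of measures, the question remains undecidable for Lipschitz continuous dynamics (Theorem 4).

The closest earlier work concerns generalized gradients of integrals. Clarke (1983, Theorem 2.7.2) obtains pointwise selections when the space is separable, or when the generalized gradient is upper semicontinuous in time. Continuity of the data does not give the latter property. Garrido, Pérez-Aros and Vilches (2022) treat Asplund spaces under a Lusin condition on the generalized derivative itself. Cascales, Kadets and Rodríguez (2010, 2011) study scalarly measurable multifunctions, and call a function satisfying the directionwise inequalities an "almost selector". Mordukhovich and Sagara (2018, Proposition 2.7) note that almost selectors are selectors when the density of the space is strictly below the additivity of the measure. Two techniques are borrowed: the fragmentation method of Jayne and Rogers (1985), and the use of the filter dichotomy by which Larson (2009) excluded medial limits.

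## 2. Terminology and notation

Let $X$ be a real Banach space, with dual $X^*$, pairing $\langle x,x^*\rangle$ and open balls $B(x,r)$. The least cardinality of a dense subset is $\operatorname{dens}X$. Clarke's directional derivative and generalized gradient are written $d^0$ and $\partial$. Put $J:=[0,T]$. A *scalarwise derivative* of an absolutely continuous $p:J\to X^*$ is any function $\dot p:J\to X^*$ such that, for each $w\in X$, $d\langle w,p(t)\rangle/dt=\langle w,\dot p(t)\rangle$ a.e.

The space $X$ is *weakly Lindelöf determined* (WLD) if it has a Markushevich basis $(v_\gamma,v_\gamma^*)_{\gamma\in\Gamma}$ such that every $x^*\in X^*$ has countable support $\{\gamma:\langle v_\gamma,x^*\rangle\ne0\}$. Since the $v_\gamma$ have dense span, each $x\in X$ has only countably many nonzero coordinates $\langle x,v_\gamma^*\rangle$. All reflexive spaces are WLD, see Hájek et al. (2008).

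The cardinality of the continuum is $\mathfrak c$, and $\kappa^+$ is the successor of the cardinal $\kappa$. The least number of Lebesgue null sets with non-null union is $\operatorname{add}(\mathcal N)$. The least cardinality of a non-null set is $\operatorname{non}(\mathcal N)$. Thus
$$\aleph_1\le\operatorname{add}(\mathcal N)\le\operatorname{non}(\mathcal N)\le\mathfrak c .$$
The least size of a base of a free ultrafilter on $\mathbb N=\{1,2,\dots\}$ is $\mathfrak u$. A family of infinite subsets of $\mathbb N$ is *groupwise dense* if it is closed under finite changes and infinite subsets, and contains, for each partition of $\mathbb N$ into finite intervals, a union of infinitely many of the intervals. The least number of such families with empty intersection is $\mathfrak g$. The following facts can be found in Blass (2010).

- **(S1)** The continuum hypothesis, or Martin's axiom, implies $\operatorname{add}(\mathcal N)=\mathfrak c$.
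- **(S2)** In Miller's model, $\mathfrak u=\operatorname{non}(\mathcal N)=\aleph_1$ and $\mathfrak g=\mathfrak c=\aleph_2$.
- **(S3)** (Blass and Laflamme (1989).) Let $\mathfrak u<\mathfrak g$, and let $\mathcal F$ be a proper filter on $\mathbb N$ containing the cofinite sets. Then, for some finite-to-one $k:\mathbb N\to\mathbb N$, the filter $k(\mathcal F):=\{A:k^{-1}(A)\in\mathcal F\}$ is either the cofinite filter or an ultrafilter.

Independence statements presuppose that ZFC is consistent.

## 3. The control system

The free end problem is
$$\max\ \phi(x(T))\quad\text{subject to}\quad \dot x=g(t,x,u(t)),\quad x(0)=x_0,\quad u(\cdot)\in\mathcal U. \tag{1}$$
An optimal pair $(x^*(\cdot),u^*(\cdot))$ is given, and the assumptions are those of Seierstad (2000, Theorem 2):

- $\mathcal U$ consists of strongly measurable functions with values in a metric space $U$. It is closed under switching on measurable sets, and closed for the pseudometric $\operatorname{meas}\{u_1\ne u_2\}$.
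- For each $x$ and each $u(\cdot)\in\mathcal U$, $g(\cdot,x,u(\cdot))$ is strongly measurable.
- There are $\varsigma>0$, $M_*\in L_1(J)$ and $M^*\in L_2(J)$ such that, for all $t$ and all $u(\cdot)\in\mathcal U$, $g(t,\cdot,u(t))$ is bounded by $M_*(t)$ and Lipschitz of rank $M^*(t)$ on $B(x^*(t),\varsigma)$. Moreover, $\phi$ is locally Lipschitz.

Write $h(t,x):=g(t,x^*(t)+x,u^*(t))$. A *radius* for $p:J\to X^*$ is a continuous function $\beta:J\to(0,\infty)$ with $|p(t)|\le\beta(t)$. Given $p$ and $\beta$, Seierstad's generalized derivative is
$$q_t(w):=\limsup\ \lambda^{-1}\langle h(t,x+\lambda w)-h(t,x),z\rangle, \tag{2}$$
where $x\to0$, $\lambda\searrow0$, and $z\to p(t)$ weak* with $|z|\le\beta(t)$. The function $q_t$ is sublinear, and $q_t(w)\le\beta(t)M^*(t)|w|$. Put
$$Q_t:=\{a\in X^*:\langle w,a\rangle\le q_t(w)\text{ for all }w\in X\}.$$

## 4. Necessary conditions

The starting point is the following result. Its radius is explicit, but the value plays no role here.

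**Theorem A** (Seierstad (2000), Theorem 2.) *There exist an absolutely continuous $p:J\to X^*$ and a radius such that*
$$p(T)\in\partial\phi(x^*(T)),\qquad \langle g(t,x^*(t),u(t))-g(t,x^*(t),u^*(t)),p(t)\rangle\le0\ \text{ a.e., for each }u(\cdot)\in\mathcal U, \tag{3}$$
$$-d\langle w,p(t)\rangle/dt\le q_t(w)\ \text{ outside a null set }N_w,\ \text{ for each }w\in X. \tag{4}$$

The condition to be compared with (4) is
$$-\dot p(t)\in Q_t\ \text{ for a.e. }t,\ \text{ for some scalarwise derivative }\dot p. \tag{5}$$
We say that the *pointwise maximum principle* holds for a problem if some absolutely continuous $p$ and some radius satisfy (3) and (5). The positive results below keep $p$ and the radius unchanged. The negative results exclude every $p$, every radius and every scalarwise derivative.

**Theorem 1** (Reflexive space, continuous dynamics.) *Let $X$ be reflexive, of any density, and let $g$ be continuous on $J\times X\times U$. Then (4) implies (5), with $\dot p$ the ordinary norm derivative. In particular, the pointwise maximum principle holds.*

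**Theorem 2** (Dynamics measurable in time.)

*(a) Assume that $\operatorname{dens}X\le\operatorname{add}(\mathcal N)$, or that $X$ is WLD and $\operatorname{add}(\mathcal N)=\mathfrak c$. Then (4) implies (5), so the pointwise maximum principle holds.*

*(b) Assume that $X$ is WLD and $\min(\operatorname{dens}X,\mathfrak c)>\operatorname{non}(\mathcal N)$. Then the principle fails for some problem in $X$.*

*Consequently, the statement that the principle holds for all problems (1) in all Hilbert spaces is independent of ZFC. The same is true for the single space $\ell_2(\aleph_2)$.*

**Theorem 3** (Continuous dynamics, a counterexample in ZFC.) *In $X=\ell_1(\Gamma)$, $|\Gamma|=2^{\mathfrak c}$, the pointwise maximum principle fails for a problem in which $g$ is continuous on $J\times X\times U$ and Lipschitz in $(x,u)$, uniformly in $t$.*

**Theorem 4** (Lipschitz dynamics.) *Assume that $\max(\mathfrak u,\operatorname{non}(\mathcal N))<\mathfrak g$ and that $X$ contains an isomorphic copy of $\ell_1(\mathfrak c)$. Then the pointwise maximum principle fails for a problem in $X$ in which $\phi$ is linear and $g$ is globally Lipschitz in all variables.*

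*Consequently, if $X$ is $\ell_\infty$, $L_\infty[0,1]$ or $C[0,1]^*$, the statement that the principle holds for all problems (1) in $X$ with globally Lipschitz $g$ is independent of ZFC.*

**Remark 1** (End constraints.) The implications from (4) to (5) make no use of optimality. They therefore apply equally to the multipliers of the end constrained problem in Seierstad (2000, Theorem 3).

**Remark 2** (The choice of derivative.) On $J=[0,1]$, take the state $(x,y)\in\ell_2([0,1])\times\mathbb R$, starting at $0$, and $\phi=y$. Let $\dot x=0$ and $\dot y=\langle x,v_t\rangle$, where $v_t$ is the $t$-th unit vector. Conditions (3) and (4) force $p\equiv(0,1)$, whereas $Q_t=\{(v_t,0)\}$. The norm derivative violates the inclusion everywhere, but the scalarwise derivative $(-v_t,0)$ satisfies it. This is why (5) allows any scalarwise derivative.

**Remark 3** (Cases not decided.) When $\operatorname{add}(\mathcal N)=\operatorname{non}(\mathcal N)$, Theorem 2 decides the question for every WLD space. Nothing is claimed when $\operatorname{add}(\mathcal N)<\min(\operatorname{dens}X,\mathfrak c)\le\operatorname{non}(\mathcal N)$. We also do not know whether ZFC gives a counterexample with globally Lipschitz $g$ in some space of density greater than $\mathfrak c$.

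## 5. Proofs

### Proof of Theorem 1

The proof has two steps. First the inclusion is established with a fixed neighbourhood in place of the limit in (2). Then it is shown that countably many neighbourhoods suffice, although the weak topology need not be metrizable.

As $X^*$ is reflexive, the norm derivative $\dot p$ exists a.e. and is Bochner integrable, see Diestel and Uhl (1977). Put $\sigma:=-\dot p$. By Lusin's theorem, it suffices to work on a compact set $I\subset J$ on which $u^*$ and $\sigma$ are continuous and $M^*$ is bounded by a constant $M$. Then $h$ is continuous on $I\times X$.

For $0<r<\varsigma$, $t\in I$ and $z\in X^*$, define
$$q^r_t(z,w):=\sup\{\lambda^{-1}\langle h(t,x+\lambda w)-h(t,x),z\rangle:\ \lambda>0,\ \ x,\,x+\lambda w\in B(0,r)\}.$$
By the mean value theorem, this is the supremum over $x\in B(0,r)$ of the Clarke derivatives of $\langle h(t,\cdot),z\rangle$ at $x$ in the direction $w$. Hence it is the support function of a nonempty closed convex set $K^r_t(z)\subset X^*$, bounded by $M|z|$. As a supremum of continuous functions, it is lower semicontinuous in $t$. Lemma A of the Appendix therefore applies to $t\mapsto K_t^r(z)$.

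*Step 1.* Fix $r$ and a finite set $F\subset X$. Call $z$ *$F$-admissible at $t$* if
$$|z|<\beta(t)\quad\text{and}\quad|\langle v,z-p(t)\rangle|<1\ \text{ for all }v\in F.$$
This is an open condition on $t$. For $Z\subset X^*$, let $C_t(r,F,Z)$ be the closed convex hull of the union of the sets $K^r_t(z)$, taken over those $z\in Z$ that are $F$-admissible at $t$. We claim that
$$\sigma(t)\in C_t(r,F,Z)\ \text{ a.e. in }I,\ \text{ for some countable set }Z=Z(r,F). \tag{6}$$

Let $\mathcal S$ consist of all $\zeta\in L_2(I,X^*)$ for which $\zeta(t)\in C_t(r,F,Z)$ a.e., for some countable $Z$ depending on $\zeta$. Countably many sets $Z$ can be united. So $\mathcal S$ is bounded, convex, norm closed, and closed under patching along countable measurable partitions.

Let $w\in X$ and $\varepsilon>0$. By (4), for a.e. $t\in I$ there is a $z$, $F$-admissible at $t$, such that $K_t^r(z)$ meets the half-space
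$$O:=\{a:\langle w,a\rangle>\langle w,\sigma(t)\rangle-\varepsilon\}.$$
(To obtain $|z|<\beta(t)$, multiply $z$ by a number slightly less than 1.) For all $s$ in a neighbourhood of $t$ in $I$, the point $z$ is $F$-admissible at $s$, the set $K^r_s(z)$ meets $O$, and $|\langle w,\sigma(s)-\sigma(t)\rangle|<\varepsilon$. On this neighbourhood, Lemma A gives a strongly measurable selection of $K_s^r(z)\cap\operatorname{cl}O$.

Countably many such neighbourhoods cover almost all of $I$. Patching yields a $\zeta\in\mathcal S$ with $\langle w,\zeta\rangle\ge\langle w,\sigma\rangle-2\varepsilon$ a.e. Patching once more gives
$$\sup_{\zeta\in\mathcal S}\int_I\langle w(t),\zeta(t)\rangle\,dt\ \ge\ \int_I\langle w(t),\sigma(t)\rangle\,dt$$
for every simple function $w(\cdot)$. Since $\mathcal S$ is bounded, this extends to all $w(\cdot)\in L_2(I,X)$. By reflexivity, $L_2(I,X)$ is the dual of $L_2(I,X^*)$. The separation theorem gives $\sigma\in\mathcal S$, which is (6).

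*Step 2.* Let $\varsigma>r_n\searrow0$, and let $Z_0$ be a countable dense subset of $p(J)$. Define increasing countable sets $V_j\subset X$ and $Z_j\subset X^*$ as follows.

- For each rational linear combination $z$ of elements of $Z_j$, the set $V_j$ contains a unit vector $v$ with $\langle v,z\rangle\ge|z|/2$, together with all integer multiples of $v$.
- The set $Z_{j+1}$ contains $Z(r_n,F)$ for all $n$ and all finite $F\subset V_j$.

Put $V:=\bigcup V_j$ and $Z:=\bigcup Z_j$. Then $V$ separates the points of the closed linear span $Y$ of $Z$, and $p(J)\subset Y$. Choose finite sets $F_n$ increasing to $V$. Outside a single null set, $\sigma(t)\in C_t(r_n,F_n,Z)$ for all $n$.

Fix such a $t$ and any $w\ne0$. There are points $z_n\in Z$, $F_n$-admissible at $t$, with
$$q_t^{r_n}(z_n,w)>\langle w,\sigma(t)\rangle-1/n .$$
Because of the integer multiples, $\langle v,z_n-p(t)\rangle\to0$ for $v\in V$. The sequence $(z_n)$ is bounded, and its weak cluster points lie in $Y$. Hence $z_n\to p(t)$ weakly. The quotients defining $q_t^{r_n}$ have $|x|<r_n$ and $\lambda<2r_n/|w|$. By (2), $\langle w,\sigma(t)\rangle\le q_t(w)$. As $w$ was arbitrary, $\sigma(t)\in Q_t$. □

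### Proof of Theorem 2(a)

It suffices to find $\zeta(t)\in Q_t$, $t\in J$, such that
$$-d\langle w,p(t)\rangle/dt=\langle w,\zeta(t)\rangle\ \text{ a.e.} \tag{7}$$
for each $w$ in a set with dense span. Indeed, both sides are linear in $w$, and by (4) both are bounded a.e. by $\beta(t)M^*(t)|w|$. So (7) then extends to every $w$.

Assume first that $\operatorname{dens}X\le\operatorname{add}(\mathcal N)$. Choose linearly independent vectors $v_\gamma$, $\gamma<\kappa\le\operatorname{add}(\mathcal N)$, with dense span. Choose everywhere defined versions $\sigma_t(v_\gamma)$ of $-d\langle v_\gamma,p(t)\rangle/dt$, and extend each $\sigma_t$ linearly to the span.

Let $E_\gamma:=\operatorname{span}\{v_\delta:\delta\le\gamma\}$. These $v_\delta$ have fewer than $\operatorname{add}(\mathcal N)$ rational combinations. By (4), and by continuity on finite dimensional subspaces, $\sigma_t\le q_t$ on $E_\gamma$ for all $t$ outside a null set $N_\gamma$.

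For each $t$, let $E(t)$ be the union of $\{0\}$ and those $E_\gamma$ on which $\sigma_t\le q_t$. It is a subspace, since the $E_\gamma$ form a chain. By the Hahn–Banach theorem, the restriction of $\sigma_t$ to $E(t)$ extends to some $\zeta(t)\in Q_t$. Then $\langle v_\gamma,\zeta(t)\rangle=\sigma_t(v_\gamma)$ for $t\notin N_\gamma$, so (7) holds. This argument uses only (4), the sublinearity of $q_t$ and the bound on $q_t$.

Now let $X$ be WLD, with basis $(v_\gamma)_{\gamma\in\Gamma}$, and let $\operatorname{add}(\mathcal N)=\mathfrak c$. For each $t$ and each finite $F\subset\Gamma$, choose a countable subset of $Q_t$ whose image under $a\mapsto(\langle v_\gamma,a\rangle)_{\gamma\in F}$ is dense in the image of $Q_t$. Let $S(t,F)$ be the union of the supports of its elements, a countable set.

In countably many steps we obtain a set $\Gamma_0\subset\Gamma$, with $|\Gamma_0|\le\mathfrak c$, that contains the support of every $p(t)$ and contains $S(t,F)$ for all $t$ and all finite $F\subset\Gamma_0$. Apply the first case on the closed span of $\{v_\gamma:\gamma\in\Gamma_0\}$, and extend by the Hahn–Banach theorem. This gives $\zeta_0(t)\in Q_t$ satisfying (7) for these $v_\gamma$.

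By the choice of $\Gamma_0$ and the weak* compactness of $Q_t$, there is a $\zeta(t)\in Q_t$, supported in $\Gamma_0$, that agrees with $\zeta_0(t)$ on these $v_\gamma$. For $\gamma\notin\Gamma_0$, both sides of (7) vanish at $w=v_\gamma$. □

### The form of the counterexamples

Splitting off one dimension, write $X=X_0\times\mathbb R$, with state $(x,y)$ and adjoint function $p=(p_x,p_y)$.

**Lemma 1** *Suppose the system is $\dot x=g_0(t,u)$, $\dot y=f(t,x)$, that the optimal trajectory is $0$, and that $\partial\phi(0)=\{(0,1)\}$. If (3) and (5) hold, then $p_y\equiv1$ and $p_x(T)=0$. Moreover, $\zeta:=-\dot p_x$ is weak\* measurable, and*
$$\zeta(t)\in\partial_xf(t,0)\ \text{ for all }t\text{ outside a null set }N. \tag{8}$$

*Proof.* The quotient in (2) depends on $z$ only through its last coordinate, which tends to $p_y(t)$. Whatever the radius, $q_t(w,w')$ is therefore the Clarke derivative of $p_y(t)f(t,\cdot)$ at $0$ in the direction $w$. The directions $(0,\pm1)$ give $\dot p_y=0$ a.e. The assertions now follow from (3) and (5). □

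In Theorems 2(b) and 4 we take $J=[0,1]$, $U$ a single point, $g_0=0$, $\phi=y$ and initial state $0$. It remains to construct an $f$, with $f(t,0)=0$, for which (8) has no weak* measurable solution.

### Proof of Theorem 2(b)

Write $\mu:=\operatorname{non}(\mathcal N)$. A lemma on null sets is needed.

**Lemma 2** *If $\mu<\mathfrak c$, there are pairwise disjoint sets $N_e\subset[0,1]$, indexed by the three-element subsets $e$ of $\mu^+$, with the following properties.*

*(i) For $\gamma\ne\delta$, the union of the $N_e$ with $e\supset\{\gamma,\delta\}$ is null.*

*(ii) If $S\subset\mu^+$ has cardinality $\mu^+$ and the sets $M_\gamma$, $\gamma\in S$, are null, then $N_e\not\subset\bigcup_{\gamma\in e}M_\gamma$ for some $e\subset S$.*

*Proof.* There is a measure preserving Borel isomorphism between $[0,1]$ and $[0,1]^2$, so we may work in the square. Let $\{s_\xi:\xi<\mu\}\subset[0,1]$ be non-null. Each set $A_\xi:=\{s_{\xi'}:\xi'\le\xi\}$ has cardinality less than $\mu$, and is therefore null.

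The interval contains $\mathfrak c$ pairwise disjoint Bernstein sets. Since $\mu^+\le\mathfrak c$, we can choose pairwise disjoint non-null sets $B_e\subset[0,1]$. For each $\delta<\mu^+$, choose an injection $c(\cdot,\delta):\delta\to\mu$. Let $c(e)$ be the least of the three values $c(\gamma,\delta)$, where $\gamma<\delta$ belong to $e$, and put
$$N_e:=A_{c(e)}\times B_e .$$
For $\gamma<\delta$, the union in (i) lies in $A_{c(\gamma,\delta)}\times[0,1]$, which is null.

To prove (ii), note that by Fubini's theorem each $M_\gamma$ has a null section at some $s_\xi$. Passing to a subset of $S$ of cardinality $\mu^+$, we may assume that one $\xi$ serves all $\gamma\in S$. Let $S_1$ consist of the first $\mu$ elements of $S$, let $S_2$ consist of the next $\mu$, and take $\eta\in S$ above both.

Each injection $c(\cdot,\delta)$ takes a value below $\xi$ at fewer than $\mu$ points. So we can choose $\delta\in S_2$ with $c(\delta,\eta)\ge\xi$, and then $\gamma\in S_1$ with $c(\gamma,\delta)\ge\xi$ and $c(\gamma,\eta)\ge\xi$. For $e=\{\gamma,\delta,\eta\}$, the section of $N_e$ at $s_\xi$ is $B_e$. Three null sets cannot cover it. □

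*Continued proof of Theorem 2(b).* Normalize the basis so that $|v_\gamma^*|=1$. Use one basis vector for the coordinate $y$, and label $\mu^+$ of the others by the ordinals $\gamma<\mu^+$. Write $x_\gamma:=\langle x,v_\gamma^*\rangle$, and define
$$f(t,x):=\begin{cases}\operatorname{median}(x_\gamma,x_\delta,x_\eta)&\text{if }t\in N_{\{\gamma,\delta,\eta\}},\\ 0&\text{if }t\text{ lies in no }N_e.\end{cases}$$
This function is Lipschitz in $x$ of rank 1. A median of three numbers vanishes unless at least two of them are nonzero. Since $x$ has countably many nonzero coordinates, (i) shows that $f(\cdot,x)=0$ a.e. In particular $f(\cdot,x)$ is measurable, and the assumptions of Section 3 hold.

Suppose that $\zeta$ is weak* measurable and satisfies (8), and put $\zeta_\gamma:=\langle v_\gamma,\zeta\rangle$. The median is nondecreasing in each argument, and it increases by $s$ when all three arguments do. Hence, for $t\in N_e\setminus N$,
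$$\zeta_\gamma(t)\ge0\ \text{ for all }\gamma,\qquad \zeta_\gamma(t)=0\ \text{ for }\gamma\notin e,\qquad \sum_{\gamma\in e}\zeta_\gamma(t)=1. \tag{9}$$
At all other $t\notin N$, $\zeta(t)=0$. Every finite sum of the numbers $\int_0^1\zeta_\gamma\,dt$ is thus at most 1. So $\zeta_\gamma=0$ a.e. for all but countably many $\gamma$. For these $\gamma$, the sets $M_\gamma:=N\cup\{\zeta_\gamma\ne0\}$ are null, and (ii) contradicts (9).

The independence assertions follow from (a) under the continuum hypothesis, and from (b) in Miller's model, see (S1) and (S2). □

### Proof of Theorem 3

Let $A$ be a set of cardinality $\mathfrak c^+$, and let $A'$ be the set of all injections $b:[1,2]\to A$. Their disjoint union $\Gamma$ has cardinality $2^{\mathfrak c}$. Form a graph on $\Gamma$ with the edges $e=\{b,b(t)\}$, where $b\in A'$ and $t\in[1,2]$, and attach the time $t_e:=t$ to this edge. Let $X_0:=\ell_1(\Gamma)$, with unit vectors $v_\gamma$. Then $X_0\times\mathbb R$ is a copy of $\ell_1(\Gamma)$.

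For $x\ge0$ in $X_0$, a *matching under $x$* is a finitely supported family of edge weights $\omega_e\ge0$ with $\sum_{e\ni\gamma}\omega_e\le x_\gamma$ for all $\gamma$. Define
$$m(t,x):=\sup\Big\{\sum_e(\omega_e-|t-t_e|)^+:\ \omega\text{ is a matching under }x\Big\}.$$
Then $0\le m(t,x)\le|x|$, and $m$ has four further properties.

**(a)** *It is nondecreasing in $x$, and Lipschitz in $x$ of rank 1.* A matching under $x$ becomes one under $x'$ after its weights have been lowered by at most $|(x-x')^+|$ in total.

**(b)** *It is continuous in $(t,x)$.* If $x$ has finite support, only finitely many edges can carry weight, so $m(\cdot,x)$ is Lipschitz. The general case follows from (a).

**(c)** *For an edge $e=\{\gamma,\delta\}$ and $s\ge0$, $m(t_e,x+s(v_\gamma+v_\delta))\ge m(t_e,x)+s$.* To see this, add $s$ to $\omega_e$.

**(d)** *$\int_1^2m(t,x)\,dt\le|x|^2$.* For $e=\{\gamma,\delta\}$ we have $\omega_e\le\min(x_\gamma,x_\delta)$. Hence, with countably many nonzero terms,
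$$\int_1^2 m(t,x)\,dt\le\sum_e\int_{\mathbb R}\big(\min(x_\gamma,x_\delta)-|t-t_e|\big)^+dt=\sum_e\min(x_\gamma,x_\delta)^2\le\sum_ex_\gamma x_\delta\le|x|^2 .$$

On $J=[0,2]$, for arbitrary $x=x^+-x^-\in X_0$, put
$$f(t,x):=(t-1)^+\big[m(t,x^+)-|x^-|\big].$$
Let $U:=\{u\in X_0:u\ge0,\ |u|\le1\}$, admit all strongly measurable controls, and consider
$$\max\ y(2)-|x(2)|^2\quad\text{subject to}\quad\dot x=(1-t)^+u,\quad \dot y=f(t,x),\quad (x,y)(0)=0 .$$
By (a) and (b), the data are as stated in the theorem. For every control, $x(\cdot)$ is constant and nonnegative on $[1,2]$. By (d), the criterion is at most $0$, so $u^*=0$ is optimal.

The function $f(t,\cdot)$ is nondecreasing. Moreover, for $e=\{\gamma,\delta\}$, $f(t_e,\cdot)$ increases along $v_\gamma+v_\delta$ at a rate of at least $t_e-1$ throughout $X_0$. Where $x_\gamma$ and $x_\delta$ are both nonnegative, this follows from (c). Where one of them is negative, the term $-|x^-|$ supplies the increase.

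Suppose that (3) and (5) hold. Take $\zeta$ and $N$ from Lemma 1, and put $\zeta_\gamma:=\langle v_\gamma,\zeta\rangle$. Then $\zeta_\gamma\ge0$ outside $N$, and
$$\zeta_\gamma(t_e)+\zeta_\delta(t_e)\ge t_e-1\quad\text{for every edge }e=\{\gamma,\delta\}\text{ with }t_e\notin N. \tag{10}$$
The maximum condition for the constant control $v_\gamma$ gives $\langle v_\gamma,p_x(t)\rangle\le0$ on $[0,1]$. Since $p_x(2)=0$,
$$\int_1^2\zeta_\gamma(t)\,dt=\langle v_\gamma,p_x(1)\rangle\le0 .$$
Hence $\zeta_\gamma$ vanishes on $[1,2]$ outside a Borel null set $M_\gamma\supset N\cup\{1\}$.

There are only $\mathfrak c$ Borel sets, so $\mathfrak c^+$ elements $\gamma\in A$ have the same set $M_\gamma=M$. Choose $b\in A'$ with all its values among these elements, and then choose $t\in[1,2]\setminus(M\cup M_b)$. For the edge $\{b,b(t)\}$, (10) reads $0\ge t-1$, whereas $t>1$. □

### Proof of Theorem 4

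The proof has three steps. A Lipschitz function is constructed whose generalized gradients are generalized limits of oscillating sequences. On a non-null set of times, these limits are then reduced to a single ultrafilter limit. Finally, such a limit is shown not to be measurable.

*Step 1.* Let $\mathcal K$ be the set of maps $k:\mathbb N\to\mathbb N$ with $k(n)\le n$ for all $n$. Choose the hyperplane $X_0$ so that it contains vectors $v_k,v'_k$, $k\in\mathcal K$, which together are equivalent to the unit vector basis of $\ell_1(\mathfrak c)$. There exist a constant $C$ and Lipschitz maps $a_n:[0,1]\to X_0^*$, with $|a_n|\le C$, such that
$$\big|\langle v_k,a_n(t)\rangle+i\langle v'_k,a_n(t)\rangle-\exp(2\pi i\,3^{k(n)}t)\big|\le1/n\quad\text{for all }k,t. \tag{11}$$
Indeed, for fixed $n$ the exponentials have a common Lipschitz rank. By the Hahn–Banach theorem they can be matched exactly at the points of a fine partition of $[0,1]$, and we interpolate linearly. Let $L_n$ be the Lipschitz rank of $a_n$. Define $a(t,s)$, for real $s\ge1$, by linear interpolation of the values $a(t,n):=a_n(t)$.

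Choose $r_n>0$ with $r_{n+1}\le e^{-n}r_n$ and $r_n(L_n+L_{n+1})\le1$. Let $s(r_n):=n$, and let $s(r)$ be affine in $\log r$ on each $[r_{n+1},r_n]$. On that interval, $r|s'(r)|\le1/n$. Put $f(t,0):=0$ and
$$f(t,x):=\langle x,a(t,s(|x|))\rangle,\qquad 0<|x|\le r_1 .$$
This function is Lipschitz in $t$ of rank 1. Along a segment with direction $w$ in $B(0,r_n)$, its derivative differs a.e. from $\langle w,a(t,s(|x|))\rangle$ by at most $2C|w|/n$. Thus $f$ is Lipschitz in $(t,x)$, and we extend it to a Lipschitz function on $[0,1]\times X_0$. The same estimate gives
$$d^0_xf(t,0)(w)\le\limsup_n\,\langle w,a_n(t)\rangle. \tag{12}$$

Suppose that $\zeta$ is weak* measurable and satisfies (8), and let $t\notin N$. By (12), the rule $(\langle w,a_n(t)\rangle)_n\mapsto\langle w,\zeta(t)\rangle$ defines a linear functional on a subspace of $\ell_\infty$, dominated by $\limsup$. Extend it to $\ell_\infty$ with the same domination. The extension is integration with respect to a finitely additive probability $\nu_t$ on $\mathbb N$ that vanishes on finite sets. By (11), the measurable functions $\psi_k:=\langle v_k,\zeta\rangle+i\langle v_k',\zeta\rangle$ satisfy
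$$\psi_k(t)=\int_{\mathbb N}\exp(2\pi i\,3^{k(n)}t)\,d\nu_t(n),\qquad k\in\mathcal K,\ t\notin N. \tag{13}$$

*Step 2.* Identify $[0,1)$ with $\mathbb R/\mathbb Z$. Let $H$ be the countable subgroup generated by $1/2$ and the numbers $3^{-j}$, and enlarge $N$ to an $H$-invariant null set. Take a non-null set of cardinality $\operatorname{non}(\mathcal N)$, remove $N$, and add all $H$-translates. The result is an $H$-invariant non-null set $D$, disjoint from $N$, with $|D|<\mathfrak g$. Define the filter
$$\mathcal F:=\{A\subset\mathbb N:\nu_t(A)=1\text{ for all }t\in D\},$$
and take $k$ from (S3).

For $t\in D$, the family of infinite sets $A$ with $\nu_t(k^{-1}(A))=0$ is groupwise dense. Indeed, for any partition into finite intervals there are uncountably many infinite unions of intervals with pairwise finite intersections. Their preimages also have pairwise finite intersections, so only countably many have positive measure.

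Since $|D|<\mathfrak g$, one infinite set belongs to all these families. Its complement lies in $k(\mathcal F)$ and is not cofinite. By (S3), $k(\mathcal F)$ is an ultrafilter. Replace $k(n)$ by $\min k^{-1}(\{k(n)\})$. This only relabels the fibres, so now $k\in\mathcal K$, and $\mathcal W:=k(\mathcal F)$ is a free ultrafilter.

For $t\in D$, the image of $\nu_t$ under $k$ gives measure 1 to every member of $\mathcal W$. Hence (13) becomes
$$\psi_k(t)=\lim_{l\to\mathcal W}\exp(2\pi i\,3^lt),\qquad t\in D .$$
Consequently, for $t\in D$ and all $j$,
$$|\psi_k(t)|=1,\qquad \psi_k(t+3^{-j})=\psi_k(t),\qquad \psi_k(t+\tfrac12)=-\psi_k(t). \tag{14}$$

*Step 3.* An essentially bounded measurable function that is a.e. invariant under all the shifts $3^{-j}$ is a.e. constant, as its Fourier coefficients show. Applied to the indicator of a measurable hull of $D$, this shows that $D$ has outer measure 1. The identities (14) hold on a measurable set containing $D$, and hence a.e. The second makes $\psi_k$ constant a.e. The third makes the constant $0$, which contradicts the first.

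Finally, $\ell_\infty$, $L_\infty[0,1]$ and $C[0,1]^*$ have density $\mathfrak c$ and contain $\ell_1(\mathfrak c)$. In these spaces the principle holds under the continuum hypothesis, by Theorem 2(a). By (S2), it fails for Lipschitz dynamics in Miller's model. □

## Appendix

**Lemma A** *Let $X$ be reflexive and let $I\subset\mathbb R$ be compact. Let $K_t$, $t\in I$, be nonempty closed convex subsets of a fixed ball of $X^*$, whose support functions are lower semicontinuous in $t$ at each $w\in X$. Then, for every weakly open $O\subset X^*$, the set $G(O):=\{t:K_t\cap O\ne\emptyset\}$ is open in $I$. Moreover, $K_t\cap\operatorname{cl}O$ has a strongly measurable selection on $G(O)$.*

*Proof.* Let $a\in K_t\cap O$. Choose $\varepsilon>0$ and a map $R=(\langle w_j,\cdot\rangle)_{j\le l}:X^*\to\mathbb R^l$ such that $O$ contains all $b$ with $|R(b-a)|<\varepsilon$. Suppose that $t_n\to t$ and $K_{t_n}\cap O=\emptyset$. Separation in $\mathbb R^l$ gives unit vectors $c_n$ with $c_n\cdot R(b-a)\le-\varepsilon$ for all $b\in K_{t_n}$. If $c=(c^j)$ is a cluster point of $(c_n)$, lower semicontinuity fails at $w=\sum_jc^jw_j$. So $G(O)$ is open.

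Next, let $E\subset G(O)$ be a nonempty Borel set, and let $\varepsilon>0$. We claim that $E$ has a countable Borel partition $(E_j)$, with weakly open sets $O_j\subset O$, such that
$$E_j\subset G(O_j),\qquad \operatorname{diam}\Big(O_j\cap\bigcup_{t\in E_j}K_t\Big)<\varepsilon. \tag{15}$$
Every nonempty bounded subset of a reflexive space has nonempty relatively weakly open subsets of arbitrarily small diameter, by dentability, see Diestel and Uhl (1977). Apply this to $O\cap\bigcup_{t\in E}K_t$ to obtain $O_0\subset O$, and put $E_0:=E\cap G(O_0)$. This set is nonempty and relatively open in $E$. Repeat the construction with $E\setminus E_0$, and continue transfinitely. The remainders are strictly decreasing relatively closed subsets of $E$. Since $E$ has a countable base, it is exhausted after countably many steps. This proves the claim.

Apply the claim to $(G(O),O)$ with $\varepsilon=1/2$, then to each resulting pair $(E_j,O_j)$ with $\varepsilon=1/4$, and so on. At stage $n$, let $\zeta_n$ be constant on each piece, with its value in the small set in (15). These small sets are nested from one stage to the next. So the countably valued Borel functions $\zeta_n$ converge uniformly. Since $\operatorname{dist}(\zeta_n(t),K_t\cap O)<2^{-n}$, their limit is the required selection. □
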